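# Bits, Bandits and Fair Coins: A Short Proof of the Regret-Information Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns little about the best decision must suffer regret. Shufaro, Merlis, Weinberger and Mannor (2025) quantify this with a Bayesian regret lower bound of $\Omega(\sqrt{KT\log K/R})$ for $K$ arms, $T$ rounds and $R$ bits, and an analogous bound for linear bandits. We prove both together in about a page. If $R\le\frac15\log K$, Fano's inequality for a single round already forces linear regret. Otherwise $\log K/R$ is bounded, and the result follows from a pointwise bound on a likelihood ratio and one variance computation. The proof needs no packing numbers, chain rule or Pinsker inequality. We also revisit the general packing theorem behind the original argument. Its standing assumption cannot be satisfied, so we prove its multi-armed bandit case without that assumption, and all three of its inequalities under a corrected one.

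## 1 Introduction

In interactive decision-making, an agent uses feedback from earlier rounds to improve its later decisions. Its progress can be measured by the reward it loses relative to the best decision, or by the number of bits it learns about that decision.

Shufaro et al. (2025), cited below as [SMWM], relate these two measures. Their trade-off theorem [SMWM, Proposition 4.1] concerns an agent that has $K$ decisions and accumulates at most $R\le\log K$ bits. Its worst-case Bayesian regret is $\Omega(\sqrt{KT\log K/R})$ in multi-armed bandits (MAB), is $\Omega(\sqrt{dT\log K/R})$ in $d$-dimensional linear bandits, and is linear when $R=0$.

Their derivation adapts a general packing theorem [SMWM, Theorem 3.4]. It reduces regret to hypothesis testing, packs the simplex of stochastic decisions, and bounds the information in the whole history following Yang and Barron (1999). A scaling step then introduces the factor $R/\log K$. This leads to our question:

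*How much of this machinery does the trade-off need?*

### 1.1 Contributions

**A short proof of the trade-off.** Theorem 4.1 gives all three assertions, with an explicit constant, for a larger class of agents and with no regularity assumption. The entire proof consists of Appendices A.1, A.2 and B.1.

**An elementary proof of the unconstrained bound.** At $R=\log K$ the trade-off is the classical $\Omega(\sqrt{KT})$ bound, so any proof must establish that bound. The shortest treatments we know use the chain rule for KL divergence, data processing, Pinsker's inequality and a Bernoulli divergence estimate. Proposition 3.2 replaces these with

$$\prod_t(1+u_t)\ \ge\ \frac12-\frac12\Big(\sum_tu_t\Big)^2-\sum_tu_t^2\qquad\text{for }|u_t|\le\tfrac12 .$$

**The packing inequalities.** The general packing theorem is vacuous as printed (Proposition 3.3). Theorem 3.4 proves a corrected version. Corollary 4.2 recovers the printed inequality for MAB, and its $R$-bit versions, without the assumption.

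Section 2 fixes the setting. Sections 3 and 4 state the bounds without and with an information constraint. Sections 5 and 6 discuss earlier work and limitations.

## 2 Setting and Preliminaries

We use the setting of [SMWM]. A model $M$ is drawn from a prior. In round $t$, the agent uses the history $\mathcal H_{t-1}$ to choose a rule $p_t:\mathcal C\to\Delta(\Pi)$, which maps contexts to distributions over decisions. A fresh context $C_t$ is drawn given $M$, and the agent plays $\pi_t\sim p_t(C_t)$. The model generates an observation $O_t$ and a reward $r_t\in[0,1]$ with mean $\mu_M(\pi_t,C_t)$. The history is $\mathcal H_t=(C_s,\pi_s,O_s)_{s\le t}$.

The regret of a rule, the Bayesian regret and its worst case are

$$g_M(p)=\mathbb E_C\big[\max_\pi\mu_M(\pi,C)-\mu_M(p(C),C)\big],$$

$$\mathcal{BR}(T)=\sum_{t=1}^T\mathbb E\,g_M(p_t),\qquad \mathcal{BR}^*(T)=\sup_{\text{priors}}\ \inf_{\text{agents}}\mathcal{BR}(T).$$

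A class containing one model has zero regret, so a lower bound must specify its model class. As in [SMWM, Table 1], the trade-off refers to MAB and linear bandits. One example covers both.

**Example 2.1 (Bernoulli linear bandit).** There is one context. The set $\Pi$ lies in the Euclidean unit ball $\mathbb B_2^d$, where $d\ge2$, and contains the basis $e_1,\dots,e_d$. A model is a vector $\theta\in\mathbb B_2^d$. The agent observes its reward $r_t=(1+Y_t)/2$, where $Y_t\in\{-1,1\}$ has mean $\langle\theta,\pi_t\rangle$. For $\Pi=\{e_1,\dots,e_d\}$, every model is a Bernoulli MAB with $K=d$ arms.

Our priors have the form $\theta=\eta V$, with $0<\eta\le1$ and $V$ a random unit vector in $\Pi$. The optimal decision is then $\pi^*=V$, and playing $\pi$ costs

$$\frac\eta2\big(1-\langle V,\pi\rangle\big).\tag{1}$$

**Accumulated information.** Given a prior, we call an agent an *$R$-bit agent* if $I(\pi^*;\pi_t)\le R$ for every $t\le T$. Restricting the infimum above to these agents defines $\mathcal{BR}^*_R(T)$.

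Two constraints appear in [SMWM]. One is $I(\pi^*;\mathcal H_T)\le R$. The other is $D_{\rm KL}(p_t\|P^{\pi^*})\le R$ for all $t$, where $P^{\pi^*}$ is the prior law of $\pi^*$. Each implies ours, since

$$I(\pi^*;\pi_t)\le I(\pi^*;\mathcal H_T)\qquad\text{and}\qquad I(\pi^*;\pi_t)\le I(p_t;\pi_t)\le\mathbb E\,D_{\rm KL}(p_t\|P^{\pi^*}).$$

Our bounds therefore hold under either constraint.

**Covering and packing.** For a metric space $(\Theta,\rho)$, the covering and packing numbers at scale $\epsilon$ are $\mathcal N(\rho,\Theta,\epsilon)$ and $\mathcal M(\rho,\Theta,\epsilon)$. The largest size of an $\epsilon/2$-separated subset of an $\epsilon$-ball is $\mathcal M^{\rm loc}(\rho,\Theta,\epsilon)$. Packing numbers appearing in denominators are taken to be finite and at least $2$.

**Additional notations.** Information and $\log$ are in base $2$, and $\ln$ is the natural logarithm.

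## 3 Regret Lower Bounds Using a Reference Law

Both of our tools compare the true experiment with one whose data are independent of the model. The first is classical, and Appendix A.1 gives its one-line proof.

**Lemma 3.1 (Fano's inequality).** *Let $V$ be uniform on $N\ge2$ points, let $Z$ have law $P_v$ given $V=v$, and let $\hat V$ be an estimate of $V$ computed from $Z$. For any law $Q$, put $D=\frac1N\sum_vD_{\rm KL}(P_v\|Q)$. Then*

$$\mathbb P(\hat V=V)\le\frac{D+\log(2-1/N)}{\log N}.$$

*If $Q$ is the law of $Z$, then $D=I(V;Z)$.*

The second tool comes from replacing the rewards with fair coins. It is proved in Appendix A.2.

**Proposition 3.2.** *In Example 2.1, let $\theta=\eta V$, with $V$ uniform on $\{e_1,\dots,e_d\}$ and $0<\eta\le\frac12$. Every agent satisfies*

$$\mathcal{BR}(T)\ge\frac{\eta T}{16}\left(1-\frac{24\eta^2T}{d}\right).$$

The trade-off uses only these two statements. The remainder of this section concerns the general packing theorem.

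That theorem assumes a metric with $\rho(p,q)\le\mathbb E|\mu_M(p,C)-\mu_M(q,C)|$ for all $p,q\in\Delta(\Pi)$. It also assumes that $D_{\rm KL}(p\|q)\le2\bar A\rho(p,q)^2$ whenever $\rho(p,q)\le\epsilon_0$ [SMWM, Assumption 3.1].

**Proposition 3.3.** *No problem with $|\Pi|\ge2$ satisfies both hypotheses. If the second is dropped, or imposed only near the uniform distribution, then [SMWM, Theorem 3.4] is false.*

The printed theorem is thus true only vacuously. To give it content, we impose the divergence condition on observations and require different models to call for different decisions.

**Assumption A.** *Each point $v$ of a metric space $(\Theta,\rho)$ indexes a model and its context law. Write $g_v(p)$ for the regret of rule $p$ in this model, and $P_v^p$ for the law of one round $(C,\pi,O)$. For all $u,v\in\Theta$ and all rules $p$,*

$$\max\{g_u(p),g_v(p)\}\ge\rho(u,v),\qquad D_{\rm KL}(P_u^p\|P_v^p)\le2\bar A\rho(u,v)^2.$$

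**Theorem 3.4.** *Under Assumption A, for every $\epsilon>0$,*

$$\frac{\mathcal{BR}^*(T)}{T\epsilon}\ge\frac12\left[1-\frac{2\bar A\epsilon^2T+1}{\log\mathcal M^{\rm loc}(\rho,\Theta,\epsilon)}\right],\tag{2}$$

$$\frac{\mathcal{BR}^*(T)}{T\epsilon}\ge\frac12\left[1-\frac{\inf_{\delta>0}\big(\log\mathcal N(\rho,\Theta,\sqrt\delta)+2\bar AT\delta\big)+1}{\log\mathcal M(\rho,\Theta,\epsilon)}\right].\tag{3}$$

*If the divergence condition holds only for $\rho(u,v)\le\epsilon_0$, the same bounds hold with $\epsilon\le\epsilon_0$ in (2) and $\sqrt\delta\le\epsilon_0$ in (3).*

The finite and parametric inequalities of [SMWM] are (2) with $\Theta=\Delta(\Pi)$ and $\Theta=\Pi$, respectively. Their non-parametric inequality is (3) with $\Theta=\Pi$ in the normalization $2\bar A=1$. Appendices A.3 and A.4 contain the proofs, along with examples satisfying Assumption A.

## 4 Bayesian Regret Lower Bounds under a Mutual Information Constraint

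We now state the main theorem. When $R=0$, the square root below is read as $+\infty$.

**Theorem 4.1.** *In Example 2.1, let $\Pi$ consist of $K$ unit vectors, and put $\gamma=1-\max_{a\ne b\in\Pi}\langle a,b\rangle\in(0,1]$. For all $T\ge1$, $0\le R\le\log K$ and $0<\eta\le\gamma/2$,*

$$\mathcal{BR}^*_R(T)\ge\frac{\eta T}{16}\left(1-\frac{120\,\eta^2T}{d}\cdot\frac{R}{\log K}\right).\tag{4}$$

*In particular,*

$$\mathcal{BR}^*_R(T)\ge\frac1{512}\min\left\{\gamma T,\ \sqrt{\frac{dT\log K}{R}}\right\}.\tag{5}$$

The proof, in Appendix B.1, applies Lemma 3.1 when $R\le\frac15\log K$ and Proposition 3.2 otherwise. Equation (5) contains the three assertions of [SMWM, Proposition 4.1].

- **MAB.** Here $d=K$ and $\gamma=1$. The bound is $\frac1{512}\sqrt{KT\log K/R}$ whenever the square root is at most $T$, the largest possible regret.
- **Linear bandits.** For every $K\ge d\ge2$, the bound is $\frac1{512}\sqrt{dT\log K/R}$ once $T\ge d\log K/(\gamma^2R)$.
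- **No information.** For $R=0$, the regret is linear in $T$.

The original argument also requires a large horizon, through its condition $\epsilon\le\epsilon_0$. Appendix B.3 shows that one can take $\gamma\ge1/128$ whenever $K\le2^d$. It also explains why restrictions on $T$, $K$ and $d$ are unavoidable.

The packing form of the trade-off follows from (4).

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\Theta\subseteq\mathbb R^d$, let $\rho$ be induced by any norm, and let $0<\epsilon\le\gamma/16$. With $\bar A=9000$,*

$$\frac{\mathcal{BR}^*_R(T)}{T\epsilon}\ge\frac12\left[1-\frac{2\bar A\epsilon^2T\frac R{\log K}+1}{\log\mathcal M^{\rm loc}(\rho,\Theta,\epsilon)}\right].$$

Taking $\Theta=\Delta(\Pi)$ for MAB and $\Theta=\Pi$ for linear bandits gives the two inequalities of [SMWM, Proposition 4.2]. At $R=\log K$ every agent is an $R$-bit agent, so we also obtain the finite case of [SMWM, Theorem 3.4] for MAB.

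## 5 Related Work

**Bandit lower bounds.** The prior with one slightly better arm, and the comparison with fair coins, are due to Auer et al. (2002). Garivier et al. (2019) and Slivkins (2019) give streamlined proofs through KL divergence. Working directly with a likelihood ratio is also an established idea, used by Lai and Robbins (1985), Mannor and Tsitsiklis (2004), and Lattimore and Hao (2021). Those arguments control the ratio on a suitable event. Our bound holds on every history and can be integrated directly against the regret.

**Fano's method.** Lemma 3.1 is standard (Cover and Thomas, 2006), and we prove it by the Donsker–Varadhan argument. Gerchinovitz et al. (2020) survey such variants, and Chen et al. (2024) develop the reference-law approach for interactive problems. The two reference laws behind Theorem 3.4 come from Yang and Barron (1999), and we claim no new technique for that theorem. Gu et al. (2025) characterize how much information a bandit history can hold about the best arm, and derive bandit lower bounds from it. Our proof of the trade-off avoids estimating this quantity.

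**Information constraints.** The trade-off and its formulation are due to [SMWM]. In a different model, where decisions cross a rate-limited channel, Pase et al. (2022) show that rates below the entropy of the optimal arm preclude sublinear regret. Lau et al. (2026) apply Fano's inequality to individual pulls among well-separated linear arms under one-bit batched feedback. Our small-$R$ case uses the same device. Our contribution is to observe that this device and the unconstrained bound cover every $R$, and to give the short proof of the latter.

## 6 Conclusions and Future Work

The trade-off follows from two facts. A small information budget forces mistakes in a constant fraction of rounds, and a large budget affects the claimed rate by only a constant.

The first fact shows that the rate is not tight for small $R$. It also conflicts with the upper bound $O(\log K\sqrt{KT/R})$ stated in [SMWM, Proposition 4.3]. For a direct counterexample, take two arms with deterministic rewards $0$ and $1$ in uniformly random order. Reveal the first reward with probability $\frac12$ and hide all later rewards. The observed history holds exactly half a bit about the best arm, yet every agent has regret at least $T/4$.

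**Limitations.** Our constants are loose. For unconstrained MAB, Auer et al. obtain $1/20$. Theorem 3.4 changes the printed hypotheses, for the reason given in Proposition 3.3. We do not treat the entropy-constrained bound of [SMWM], or its applications to reinforcement learning and Lipschitz bandits. Finding the exact dependence on $R$ for linear bandits with $K\gg2^d$ is a natural next step.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

We may assume $D<\infty$. By Jensen's inequality,

$$\mathbb P(\hat V=V)\log N-D=\mathbb E\log\frac{N^{\mathbf 1\{\hat V=V\}}}{\frac{dP_V}{dQ}(Z)}\le\log\int\frac1N\sum_vN^{\mathbf 1\{\hat V(z)=v\}}\,Q(dz)=\log\frac{2N-1}N.\qquad\blacksquare$$

### A.2 Proof of Proposition 3.2

Define

$$u_t=\eta\langle V,\pi_t\rangle Y_t,\qquad S=\sum_{t=1}^Tu_t,\qquad\ell=\frac1{2T}\sum_{t=1}^T\big(1-\langle V,\pi_t\rangle\big)\in[0,1].$$

Let $\mathbb E_0$ refer to the experiment with the same agent and the same law of $V$, in which every $Y_t$ is a fresh fair sign. In the true experiment, the observed sign has conditional probability $(1+u_t)/2$ instead of $1/2$. The likelihood ratio of $(V,\mathcal H_T)$ is therefore $L=\prod_t(1+u_t)$, and (1) gives

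$$\mathcal{BR}(T)=\eta T\,\mathbb E_0[\ell L].$$

For $|u|\le\frac12$ we have $\ln(1+u)\ge u-u^2$, because the difference vanishes at $0$ and has derivative $u(1+2u)/(1+u)$. Using $e^x\ge1+x$ and then $(1+S)^2\ge0$, we get

$$L\ \ge\ 1+S-\sum_tu_t^2\ \ge\ \frac12-\Big(\frac{S^2}2+\sum_tu_t^2\Big).\tag{6}$$

With fair signs, $\pi_t$ is independent of $V$, so

$$\mathbb E_0\langle V,\pi_t\rangle^2=\frac{\mathbb E_0\|\pi_t\|_2^2}{d}\le\frac1d.$$

This has two consequences. First, $\mathbb E_0\langle V,\pi_t\rangle\le1/\sqrt d<\frac34$, so $\mathbb E_0\ell\ge\frac18$. Second, each $u_t$ contains a fresh fair sign, so the $u_t$ are orthogonal and

$$\mathbb E_0S^2=\sum_t\mathbb E_0u_t^2\le\frac{\eta^2T}d.$$

Multiply (6) by $\ell$, use $\ell\le1$ on the subtracted term, and take expectations:

$$\mathbb E_0[\ell L]\ge\frac1{16}-\frac32\cdot\frac{\eta^2T}d.\qquad\blacksquare$$

### A.3 Proof of Proposition 3.3

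Take distinct decisions $a,b$ and $0<s\le\min\{1,\epsilon_0\}$. Put $q=\delta_a$ and $p=(1-s)\delta_a+s\delta_b$. Since rewards lie in $[0,1]$, the first hypothesis gives $\rho(p,q)\le s$. But $D_{\rm KL}(p\|q)=\infty$, which contradicts the second.

Now take a single model with two arms of means $0$ and $1$, and let $\rho(p,q)=|p(a)-q(a)|$. The first hypothesis holds, and the second holds near the uniform distribution. For small $\epsilon$ we have $\mathcal M^{\rm loc}(\rho,\Delta(\Pi),\epsilon)=5$, so the right side of (2) tends to $\frac12(1-1/\log5)>0$ as $\epsilon\to0$. However, $\mathcal{BR}^*(T)=0$. $\blacksquare$

### A.4 Proof of Theorem 3.4

Fix an agent, and let $P_v$ be the law of $\mathcal H_T$ in model $v$. The log-likelihood ratio of two models is a sum over rounds, so

$$D_{\rm KL}(P_v\|P_b)=\sum_t\mathbb E_vD_{\rm KL}(P_v^{p_t}\|P_b^{p_t})\le2\bar AT\rho(v,b)^2.$$

Let $V$ be uniform on an $\epsilon/2$-separated set of $N$ points. By Assumption A, at most one of these points has $g_v(p_t)<\epsilon/2$. Call it $\hat V_t$, using a fixed default if there is none. Then $g_V(p_t)\ge\frac\epsilon2\mathbf 1\{\hat V_t\ne V\}$. Applying Lemma 3.1 with $Z=\mathcal H_T$ and summing over $t$ gives, for any $Q$,

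$$\mathcal{BR}(T)\ge\frac{T\epsilon}2\left[1-\frac{\max_vD_{\rm KL}(P_v\|Q)+1}{\log N}\right].$$

For (2), use a largest local packing and take $Q=P_b$, where $b$ is the center of its ball.

For (3), use a largest $\epsilon$-packing and let $Q$ be the average of $P_b$ over a smallest $\sqrt\delta$-cover, of size $n$. Each $v$ is within $\sqrt\delta$ of some $b$ in the cover, and $Q\ge P_b/n$. Hence $D_{\rm KL}(P_v\|Q)\le\log n+2\bar AT\delta$. Take the infimum over $\delta$. $\blacksquare$

**Examples satisfying Assumption A.** For $x,y\in[\frac14,\frac34]$, the $\chi^2$ bound gives $D_{\rm KL}(\mathrm{Bern}(x)\|\mathrm{Bern}(y))\le8(x-y)^2$.

For $\Theta=\Pi$, take any compact metric space $(\Pi,\tau)$ of diameter at most $1$, with observed Bernoulli rewards of mean $\frac34-\frac12\tau(v,\pi)$. The triangle inequality gives the assumption with $\rho=\tau/4$ and $\bar A=16$.

For $\Theta=\Delta(\{0,1\})=[0,1]$, let the context be uniform on $[0,1]$. Give an unobserved reward of $1$ to the decision $\mathbf 1\{C\le v\}$ and $0$ to the other, and let $O\sim\mathrm{Bern}(\frac14+\frac v2)$. Then $g_u+g_v\ge|u-v|$, so the assumption holds with $\rho(u,v)=|u-v|/2$ and $\bar A=4$.

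## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

*Case $R\le\frac15\log K$.* Let $\theta=V$ be uniform on $\Pi$. We have $2-1/K\le K^{3/5}$, by inspection for $K=2,3$ and because $K^{3/5}>2$ for $K\ge4$. For an $R$-bit agent, Lemma 3.1 with $Z=\hat V=\pi_t$ gives

$$\mathbb P(\pi_t=V)\le\frac R{\log K}+\frac35\le\frac45.$$

By (1), each mistake costs at least $\gamma/2$. Thus $\mathcal{BR}(T)\ge\gamma T/10\ge\eta T/16$, which implies (4).

*Case $R>\frac15\log K$.* Now $24<120R/\log K$, so Proposition 3.2 implies (4).

To obtain (5), choose $\eta=\frac1{16}\min\{\gamma,\sqrt{d\log K/(RT)}\}$. The bracket in (4) is then at least $1-\frac{120}{256}>\frac12$, so the regret is at least $\eta T/32$. $\blacksquare$

### B.2 Proof of Corollary 4.2

Open balls of radius $\epsilon/4$ around the points of a local packing are disjoint and lie in a ball of radius $5\epsilon/4$. Comparing volumes gives $\log\mathcal M^{\rm loc}\le d\log5$. Substitute $\eta=8\epsilon$ in (4), and use $120\cdot64\cdot\log5<18000=2\bar A$. $\blacksquare$

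### B.3 Additional Remarks on Linear Bandits

**Size of $\gamma$.** Given $K\ge d\ge2$, put $s=\frac12K^{-1/(d-1)}$. Extend the basis to a maximal $s$-separated subset of the unit sphere, with $n$ points. Balls of radius $2s$ around these points cover the shell $1\le\|x\|_2\le1+s$. Therefore

$$n(2s)^d\ge(1+s)^d-1\ge2s,$$

so $n\ge K$. Keeping $K$ of the points, including the basis, gives $\gamma\ge s^2/2=\frac18K^{-2/(d-1)}$. This is at least $1/128$ when $K\le2^d$.

**Range of parameters.** The factor $\gamma$ cannot be deleted from (5). Binary rewards supply at most $T$ bits, so with $R=T$ every agent qualifies. For $K\ge2^{T^2}$, the bound without $\gamma$ would be linear in $T$. This contradicts the $\tilde O(d\sqrt T)$ regret attainable for every $\Pi$ (Dani et al., 2008).

The rate also cannot hold for $K\ll d$, since $O(\sqrt{KT})$ regret is attainable at $R=\log K$ (Audibert and Bubeck, 2009). For $K<d$, Theorem 4.1 applies in a $K$-dimensional subspace. Finally, when $d=1$, one of the two extreme decisions is always optimal, so one bit allows $O(\sqrt T)$ regret for every $K$.

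**Linear or affine means.** Example 2.1 shifts linear rewards into $[0,1]$. The same rate holds if the mean of $r_t$ itself must be linear. In the first case of B.1, use $K$ unit vectors with nonnegative entries and mean reward $\langle V,\pi\rangle$, so that each mistake costs at least the $\gamma$ of that set. In the second case, use $K$ points of the probability simplex, including its vertices. Proposition 3.2 applies to this set, and affine functions on it are linear.
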